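# An Elementary Proof of the Generalization Bound for Partial Trace Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial trace regression learns a map between matrices through a low-rank Kraus decomposition. Its generalization bound, due to Kadri et al. (2020), rests on Warren's theorem from real algebraic geometry and on the theory of pseudo-dimension. We give a short, self-contained proof that uses neither. Sign patterns are counted by minimizing one penalized square loss, and the count is turned into a risk bound by one exponential moment. We obtain the published constants, with the factor $\log(8epq/r)$ improved to $49/16$. The published statement omits a condition on the loss and a lower bound on the sample size. We supply both, and show by examples that it is false if either is dropped.

## 1. Introduction

**Partial trace regression.** In the framework of Kadri et al. (2020), a $q\times q$ output is predicted from a $p\times p$ input by a completely positive map

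$$
\Phi(X)=\sum_{j=1}^r A_jXA_j^\top, \tag{1}
$$

where the $A_j$ are real $q\times p$ matrices and $r\le pq$. Their main result (Theorem 4) concerns entrywise losses bounded by $\gamma$. It states that, with probability at least $1-\delta$ over $l$ examples, the risk and empirical risk of every map $h$ of Kraus rank $r$ satisfy

$$
R(h)\le \hat R(h)+\gamma\sqrt{\frac{pqr\,\log\left(\frac{8epq}{r}\right)\log\left(\frac{l}{pqr}\right)}{l}}+\gamma\sqrt{\frac{\log(1/\delta)}{2l}}. \tag{2}
$$

Their proof, modelled on Srebro (2004), is brief because it quotes two substantial results. One is the bound of Warren (1968) on sign patterns of polynomials. The other is the generalization theorem for classes of finite pseudo-dimension (Mohri et al., 2018). Later work on polynomially parametrized models also imports Warren's bound, either directly (Khavari & Rabusseau, 2021) or through Goldberg & Jerrum (1995), as in Filmus et al. (2026).

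**Sign patterns and ghost samples.** Zero patterns of polynomials can be counted by linear algebra (Rónyai et al., 2001). The usual proofs for sign patterns count connected components of real algebraic sets (Warren, 1968; Basu et al., 2006), a contrast noted by Alon et al. (2022).

Our count combines three known devices. The first is a small shift of the polynomials into general position, which is standard in those proofs. The second is the quadratic penalty method, used for instance by McShane (1973). The third is the addition of high even powers of the variables to make the set of critical points finite (Hanzon & Jibetean, 2003; Basu et al., 2006). We have not seen a penalty minimizer used to encode a sign pattern, and this is the step that removes the geometry.

The probabilistic half of the proof is not new. It is a short form of the large ghost sample argument of Devroye (1982), with the row-by-row exchangeability used by Catoni (2007).

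**Contributions.** i) We prove a bound of Warren's type by calculus and a count of monomials. ii) We deduce a sharper form of (2) for every bounded quasi-convex loss and every $l\ge1.8\,pqr$, with no assumption on the distribution or on the norms of the $A_j$. iii) We show that (2) fails for arbitrary bounded losses, and also for $l$ close to $pqr$. Table 1 compares the two proofs.

| Step | Behind the proof of Kadri et al. | Here |
|---|---|---|
| Counting sign patterns | Warren's theorem (topology of real varieties, Bézout's theorem) | One minimization and a count of monomials |
| From the count to a dimension and back | Pseudo-dimension of vector spaces, Sauer–Shelah lemma | Not needed |
| Uniform deviation | Rademacher symmetrization, Massart's lemma, McDiarmid's inequality | One exponential moment over a ghost sample |

*Table 1. Ingredients of the two proofs. Everything in the last column is proved in this paper.*

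## 2. Generalization with Low Kraus Rank

This section fixes the setting, states a counting lemma and a sampling lemma, and gives the bound that follows from them. The three proofs are in the Supplementary Material.

### 2.1. Notations and Losses

**Notations.** We write $[k]=\{1,\dots,k\}$, and logarithms are natural. Let $n=pqr$. We gather the entries of $A_1,\dots,A_r$ in a vector $a\in\mathbb R^n$ and denote the map (1) by $\Phi_a$. The class $\mathcal F=\{\Phi_a:a\in\mathbb R^n\}$ contains all maps of Kraus rank $r$. We use only one of its properties: each entry $\Phi_a(X)_{st}$ is a polynomial of degree at most 2 in $a$.

The examples $(X_i,Y_i)$, $i\in[l]$, are independent copies of a random pair $(X,Y)$. For a Borel function $\ell':\mathbb R^2\to[0,\gamma]$, put

$$
\ell(Y,Y')=\frac1{q^2}\sum_{s,t\in[q]}\ell'(Y_{st},Y'_{st}),\qquad
R(h)=\mathbb E\,\ell(Y,h(X)),\qquad
\hat R(h)=\frac1l\sum_{i=1}^l\ell(Y_i,h(X_i)).
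$$

Probability spaces are taken complete, so that suprema over $a$ of jointly Borel functions are measurable.

**Definition 1** (Quasi-convex loss). The loss $\ell'$ is *quasi-convex* if $\{v\in\mathbb R:\ell'(y,v)\le\tau\}$ is an interval, possibly empty or unbounded, for all $y$ and $\tau$.

This covers every loss that is monotone in the prediction, every nondecreasing function of $|y-v|$, and every convex loss clipped at $\gamma$. Continuity is not required. By clipping, it also covers the square loss on any subclass of $\mathcal F$ on which that loss is bounded by $\gamma$.

### 2.2. Counting and Sampling

**Lemma 1.** *Let $f_1,\dots,f_m$ be real polynomials of degree at most 2 in $n\le m$ variables. As $a$ ranges over $\mathbb R^n$, the set $\{i:f_i(a)>0\}$ takes at most $(10em/n)^n$ values.*

To prove this, we fit each sign pattern with a squared hinge loss and a small sixth-power regularizer. The minimizer has the right sign at all but at most $n$ indices. Once these indices are known, there are at most $5^n$ candidates for the minimizer.

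**Lemma 2.** *Let $Z_1,\dots,Z_l$ be independent copies of $Z$, let $g_a(z)\in\{0,1\}$ be jointly Borel, and let $K\ge1$ be an integer. Suppose that on any list of $Kl$ points the functions $g_a$ produce at most $N$ vectors of values. Then*

$$
D=\sup_a\Big(\mathbb E\,g_a(Z)-\frac1l\sum_{i=1}^l g_a(Z_i)\Big)
\quad\text{satisfies}\quad
\mathbb E\,e^{\lambda(D-1/K)}\le N e^{\lambda^2/(8l)}\quad\text{for all }\lambda>0.
$$

### 2.3. The Bound

**Theorem 3.** *Let $\ell'$ be quasi-convex with values in $[0,\gamma]$, let $l\ge1.8\,pqr$, and let $0<\delta<1$. With probability at least $1-\delta$, every $h\in\mathcal F$ satisfies*

$$
R(h)\le \hat R(h)+\frac74\,\gamma\sqrt{\frac{pqr\,\log\left(\frac{l}{pqr}\right)}{l}}+\gamma\sqrt{\frac{\log(1/\delta)}{2l}}. \tag{3}
$$

*In particular (2) holds, because $(7/4)^2<3.07<\log(8e)\le\log(8epq/r)$.*

**Remark 1** (Other losses). Suppose that each sublevel set in Definition 1 is a union of at most $J$ intervals. The proof then uses $J$ times as many polynomials, and gives (3) with the extra term $\gamma\sqrt{pqr\log J/(2l)}$.

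**Remark 2** (Pseudo-dimension). Although the proof does not need it, Lemma 1 bounds the pseudo-dimension of the functions $(X,s,t)\mapsto\Phi_a(X)_{st}$. If $m\ge n$ points are pseudo-shattered, then $2^m\le(10em/n)^n$, which forces $m<8pqr$.

## 3. Counterexamples

Theorem 3 has two hypotheses that are absent from the published statement. We show that neither can simply be removed. In both examples $\gamma=1$ and $\delta$ is fixed.

### 3.1. Arbitrary Bounded Losses

Take $p=q=r=1$, $X$ uniform on $[0,1]$, $Y=0$, and $\ell'(y,v)=\sin^2(\pi(y-v))$. For each integer $k\ge1$, the map $h_k(X)=kX$ has Kraus rank 1 and risk $1/2$. For any sample, the pigeonhole principle gives values of $k$ for which all the $kX_i$ are arbitrarily close to integers. Hence $\inf_k\hat R(h_k)=0$, and (2) fails with probability one for large $l$.

The published proof misses this because it bounds the pseudo-dimension of the predictors, whereas the theorem it quotes needs that of the loss class. Passing from one to the other requires a condition on $\ell'$.

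### 3.2. Small Samples

For $l<pqr$, the right side of (2) is not a real number. The bound can also fail at and just above $pqr$.

Take $q=r=1$ and $X=xx^\top$, with $x$ standard Gaussian in $\mathbb R^p$. Let $Y$ be independent of $x$ and uniform on $[1,2]$, and use the quasi-convex loss $\mathbf 1[y\ne v]$. Every map has risk 1. Almost surely we can solve $A_1x_i=\sqrt{Y_i}$ for all $i\in[p]$, so some map has $R-\hat R\ge p/l$. For $l\in\{p,p+1\}$ and $p\to\infty$, this gap tends to 1, while both square roots in (2) tend to 0.

We do not claim that the constant 1.8 is optimal. The published argument gives no information in the excluded range either, since its dimension bound exceeds $3pqr>l$. If $\log(l/pqr)$ is replaced by $\log(el/pqr)$, with the factor $e$ that appears in the theorem of Mohri et al., then (2) and (3) hold for all $l\ge pqr$ and all quasi-convex losses. Indeed, their middle terms then exceed $\gamma$ for $pqr\le l<1.8\,pqr$.

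## 4. Conclusion

Once its two missing hypotheses are supplied, the generalization bound for partial trace regression follows from one penalized minimization and one exponential moment. The argument needs no algebraic geometry and no combinatorial dimension, and it improves the complexity term. It applies unchanged to any model whose outputs are quadratic in its parameters.

## Supplementary Material

Besides the inequalities of Jensen and Markov, the proofs use three standard facts, recalled here with their reasons.

**(F1)** *The image of a polynomial map $\mathbb R^n\to\mathbb R^{n+1}$ has measure zero.* A unit cube, cut into $k^n$ equal subcubes, is mapped into $k^n$ balls of radius $O(1/k)$. Their total volume is $O(1/k)$.

**(F2)** *If $m\ge n$, then $\sum_{k\le n}\binom mk\le(em/n)^n$.* The sum is at most $(m/n)^n(1+n/m)^m$.

**(F3)** (Hoeffding, 1963) *If $B$ is a Bernoulli variable, then $\mathbb E\,e^{\theta(\mathbb EB-B)}\le e^{\theta^2/8}$.* The logarithm of the left side and its derivative vanish at $\theta=0$. Its second derivative is the variance of a Bernoulli variable, hence at most $1/4$.

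### A. Proof of Lemma 1

Choose one point for each value of $\{i:f_i(a)>0\}$, and let $W$ be the finite set of chosen points. Replace each $f_i$ by $f_i-c_i$, where $c_i>0$ is smaller than all the positive values of $f_i$ on $W$. The points of $W$ now have distinct sign vectors in $\{-1,1\}^m$. By (F1), applied to each $(n+1)$-tuple of the original polynomials, we can choose the $c_i$ so that

$$
\text{no } n+1 \text{ of the shifted polynomials have a common zero.} \tag{4}
$$

**Fitting a sign vector.** Let $w\in W$ have sign vector $\sigma$. For $\varepsilon>0$, the function

$$
L(a)=\sum_{i=1}^m\min\{\sigma_if_i(a),0\}^2+\varepsilon\sum_{j=1}^n a_j^6
$$

is continuously differentiable and tends to infinity with $\|a\|$. Choose a minimizer $b$ and put $S=\{i:\sigma_if_i(b)\le0\}$. The inequality $L(b)\le L(w)$ reads

$$
\sum_{i\in S}f_i(b)^2+\varepsilon\|b\|_6^6\le\varepsilon\|w\|_6^6 .
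$$

It follows that $|S|\le n$ for all small $\varepsilon$. Otherwise, since $b$ stays bounded, there is a sequence $\varepsilon\to0$ along which $b$ converges and $S$ is a fixed set of size greater than $n$. The limit is a common zero of the $f_i$ with $i\in S$, contrary to (4).

Fix one $\varepsilon$ that is small enough for every $w\in W$. For $i\notin S$, $\sigma_i$ is the sign of $f_i(b)$. Thus the triple $(S,\sigma|_S,b)$ determines $\sigma$, and hence $w$.

**Counting the minimizers.** Since $\nabla L(b)=0$, the point $b$ solves the system

$$
a_j^5=-\frac1{3\varepsilon}\sum_{i\in S}f_i(a)\,\partial_jf_i(a),\qquad j\in[n]. \tag{5}
$$

This system depends on $w$ only through $S$, and its right sides have degree at most 3. Let $V$ be any finite set of its solutions. On $V$, a monomial divisible by some $a_j^5$ equals a polynomial of lower total degree. By induction on the degree, every polynomial agrees on $V$ with a linear combination of the $5^n$ monomials whose exponents are all at most 4.

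Every function on the finite set $V$ is the restriction of a polynomial, so these monomials span $\mathbb R^V$. Therefore $|V|\le5^n$, and (5) has at most $5^n$ solutions.

Counting the triples and using (F2), we obtain

$$
|W|\le\sum_{k\le n}\binom mk\,2^k\,5^n\le\Big(\frac{10em}{n}\Big)^n. \qquad\blacksquare
$$

### B. Proof of Lemma 2

Extend the sample to an $l\times K$ array $(Z_{ik})$ of independent copies of $Z$, with first column $Z_{i1}=Z_i$. Let $\bar g_a$ be the average of $g_a$ over the whole array. Given the first column, the expectation of $\bar g_a$ is at least $(1-1/K)\,\mathbb E\,g_a(Z)\ge\mathbb E\,g_a(Z)-1/K$. Jensen's inequality therefore gives

$$
\mathbb E\,e^{\lambda(D-1/K)}\le\mathbb E\,\sup_a\,\exp\Big(\lambda\Big(\bar g_a-\frac1l\sum_{i=1}^l g_a(Z_{i1})\Big)\Big).
$$

Permuting entries within rows changes neither $\bar g_a$ nor the law of the array. So the right side is unchanged if we replace $Z_{i1}$ by $Z_{i\kappa_i}$, where $\kappa_1,\dots,\kappa_l$ are uniform on $[K]$ and independent of each other and of the array.

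Now condition on the array. The supremum is a maximum of at most $N$ terms, and we bound it by their sum. In each term, the $g_a(Z_{i\kappa_i})$ are independent Bernoulli variables whose means average to $\bar g_a$. By (F3) with $\theta=\lambda/l$, each term has expectation at most $e^{\lambda^2/(8l)}$. $\blacksquare$

### C. Proof of Theorem 3

By scaling, assume $\gamma=1$. Let $u=l/n$ and $\Delta=\sup_a\big(R(\Phi_a)-\hat R(\Phi_a)\big)\le1$. The inequality $\frac{49}{16}\log u\ge u$ holds at $u=1.8$ and at $u=4.8$, because $\log1.8>0.58778$ and $\log4.8>1.568$. By concavity it holds between them, so (3) is trivial on that range. Assume $u\ge4.8$ and set $K=\lceil4u\rceil\le4.21u$.

**Reduction to binary functions.** Attach to each example an entry $(s,t)$, uniform on $[q]^2$, and a level $\tau$, uniform on $[0,1]$, all drawn independently. For $Z=(X,Y,s,t,\tau)$, define

$$
g_a(Z)=\mathbf 1\big[\ell'(Y_{st},\Phi_a(X)_{st})>\tau\big].
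$$

Then $\mathbb E[g_a(Z)\mid X,Y]=\ell(Y,\Phi_a(X))$. With $D$ as in Lemma 2, this gives

$$
\Delta\le\mathbb E\big[D\mid (X_i,Y_i)_{i\in[l]}\big]. \tag{6}
$$

**Applying the lemmas.** For fixed $Z$, quasi-convexity says that $g_a(Z)=0$ exactly when $v=\Phi_a(X)_{st}$ lies in a fixed interval. Whether its ends are open or closed, membership in an interval is determined by the truth values of two inequalities of the form $\pm(v-c)>0$. The values of $g_a$ at $Kl$ points are thus determined by which of $2Kl$ polynomials of degree at most 2 are positive at $a$. By Lemma 1, the hypothesis of Lemma 2 holds with

$$
N=(20eKu)^n\le(229u^2)^n.
$$

By (6), Jensen's inequality and Lemma 2, we have $\mathbb E\,e^{\lambda(\Delta-1/K)}\le Ne^{\lambda^2/(8l)}$. For $\eta>0$, Markov's inequality with $\lambda=4l\eta$ gives $\mathbb P(\Delta>1/K+\eta)\le Ne^{-2l\eta^2}$. Take $\eta=\sqrt{\log(N/\delta)/(2l)}$. Then, with probability at least $1-\delta$,

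$$
\Delta\le\frac1K+\sqrt{\frac{\log N}{2l}}+\sqrt{\frac{\log(1/\delta)}{2l}}.
$$

**The constant.** Since $\log229<5.44$, the first two terms sum to at most

$$
\frac1{4u}+\sqrt{\frac{\log u+2.72}{u}}
=\left(\frac1{4\sqrt{u\log u}}+\sqrt{1+\frac{2.72}{\log u}}\right)\sqrt{\frac{\log u}{u}}.
$$

The factor in parentheses decreases with $u$. At $u=4.8$ it is less than $0.092+1.654<7/4$. This proves (3). $\blacksquare$
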